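# Beyond the 1/T Rate for Imperfect Information Games with Joint Instant Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instant counterfactual regret minimization (ICFR) has exploitability $O(|\mathcal I|\sqrt{|A|/T})$ after $T$ traversals of the game tree. The best first-order methods on the tree converge at rate $1/T$. We present two deterministic methods with faster worst-case rates on all two-player zero-sum games with perfect recall. The first has exploitability $\tilde O((W/T)^{3/2})$, where $W\le|\mathcal I|+2$ is a reach-weighted count of information sets. In Bayesian games $W=O(|\mathcal I|^{1/3})$. We prove a lower bound for deterministic methods that matches this rate in both $W$ and $T$, up to logarithms. The second method has the same space and the same arithmetic cost per traversal as ICFR, up to constants, and converges at rate $\tilde O(T^{-9/8})$.

## 1. Introduction

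Large imperfect information games (IIGs) are usually solved by iterative methods. In each iteration, the solver traverses the game tree to evaluate the current strategies, and then adjusts them at every information set. The tree is often far larger than the collection of information sets, so the number of traversals is the basic measure of convergence speed.

Counterfactual regret minimization (CFR) (Zinkevich et al., 2007) and CFR+ (Tammelin, 2014) have $O(T^{-1/2})$ guarantees. Li et al. (2019) introduce ICFR, which computes the value of an information set from the strategy that has just been updated. Their main theorem states the bound $|\mathcal I|(L\sqrt{|A|}/\sqrt T-K)$, where $L$ is the payoff scale and $K\ge0$ depends on the run and may be zero. Prediction improves the rate of CFR to $T^{-3/4}$ (Farina et al., 2019), and a variant of regret matching reaches $1/T$ (Zhang et al., 2025). Kernelized optimistic multiplicative weights has exploitability $O(L\ln|V|/T)$, where $V$ is the set of pure profiles (Farina et al., 2022; see also Fan et al., 2024).

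For matrix games, Karmarkar et al. (2025; 2026) go below $1/\epsilon$ matrix-vector products, first to $\tilde O(\epsilon^{-8/9})$ and then to $\tilde O(\epsilon^{-2/3})$. The latter is optimal up to logarithms (Kornowski & Shamir, 2024; Wu & Fang, 2026). These methods can be applied to the normal form of an IIG. They then work with exponentially long vectors, and their hidden logarithms become polynomial in $\ln|V|$, which can be as large as $|\mathcal I|\ln|A|$. Karmarkar et al. (2026) also leave improvements in time and memory open, even for matrices.

In this paper, we make the instant update joint: each player's step is evaluated against the *new* strategy of the opponent. We approximate this implicit update in two ways and prove three results.

- Model-based instant updates (MIU) have exploitability $\tilde O(L(W/T)^{3/2})$ (Theorem 2). We always have $W\le2+\min\{|\mathcal I|,\log_2|V|\}$, and $W$ can be as small as the cube root of these quantities.
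- Newton instant updates (NIU) have exploitability $\tilde O(L(\ln|V|/T)^{9/8})$, with linear space and linear work per traversal (Theorem 3). To our knowledge, this is the first deterministic method with these resources that beats $1/T$ without a condition number, even for matrix games.
- No deterministic method improves on Theorem 2 by more than logarithmic factors on a family of Bayesian games. There the optimal exploitability is $\tilde\Theta(L\sqrt{|\mathcal I|}/T^{3/2})$ for $T\ge|\mathcal I|$ (Theorem 4).

Both methods are centralized solvers, and they use entropy in place of regret matching. The analysis assumes exact real arithmetic.

## 2. Background and Notation

### 2.1. Notations in Extensive-Form Game

We consider a finite zero-sum game with perfect recall and players $0$ and $1$. Every terminal history $z$ has payoff $u_0(z)=-u_1(z)\in[-L,L]$, with $L$ known. The methods and proofs use payoffs rescaled to $L=1$. The set of information sets is $\mathcal I=\mathcal I_0\cup\mathcal I_1\neq\emptyset$. After deleting forced moves, each $I\in\mathcal I$ has $|A(I)|\ge2$ actions.

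For $I\in\mathcal I_i$ and a profile $\sigma$, let $\pi_i^\sigma(I)$ be player $i$'s own reach probability. Let $\pi_{-i}^\sigma(I)=\sum_{h\in I}\pi_{-i}^\sigma(h)$ be the contribution of chance and the opponent. The contribution of chance alone is $\pi_c$.

A **sequence** of a player is either empty or a pair $Ia$ with $a\in A(I)$. There are $n=2+\sum_I|A(I)|$ sequences, and $s_i(z)$ is the last sequence of player $i$ on the path to $z$. A sequence is **final** if no information set of the same player follows it. For each non-final sequence $s$, we **mark** one information set $I_s$ that directly follows it. Define
$$F(s)=\{s\}\ \text{ if $s$ is final},\qquad F(s)=\bigcup_{a\in A(I_s)}F(I_sa)\ \text{ otherwise}.$$

Let $\rho(I)\in(0,1]$ be any known upper bound on $\max_\sigma\pi^\sigma_{-i}(I)$. The choice $\rho\equiv1$ is always valid. The **weighted size** of the game is
$$W=2+\sum_{i=0,1}\ \max_{\sigma_i}\sum_{I\in\mathcal I_i\text{ unmarked}}\pi_i^\sigma(I)\,\rho(I)^{2/3}.\tag{1}$$
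For $\rho\equiv1$ this is the leaf count of Fan et al. (2024), summed over the players. In a Bayesian game, each player sees a private type and acts once. We can then take $\rho(I)$ to be the probability of the type, and Hölder's inequality gives $W\le2+2|\mathcal I|^{1/3}$.

### 2.2. Definition of Strategy and Nash Equilibrium

The realization plan of a strategy assigns to each sequence $s$ the product $x_s$ of the player's action probabilities along it. Since $x_s=\sum_{f\in F(s)}x_f$, we keep only the final coordinates. Let $X$ be the polytope of pairs of plans and $V$ the set of pairs of pure plans, so that $X=\operatorname{conv}V$.

For final sequences $f$ of player 0 and $g$ of player 1, consider the terminal histories with $f\in F(s_0(z))$ and $g\in F(s_1(z))$. Let $P_{fg}$ be the sum of $\pi_c(z)$ over them, and $U_{fg}$ the sum of $\pi_c(z)u_0(z)$. Then $|U_{fg}|\le P_{fg}$, and $U$ is the matrix of player 0's expected payoff. Define
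$$G=\begin{pmatrix}0&U\\-U^\top&0\end{pmatrix},\qquad \epsilon(x)=\tfrac12\max_{y\in X}y^\top Gx .$$
The number $\epsilon(x)\ge0$ is the **exploitability** of $x$, and $x$ is a $2\epsilon(x)$-Nash equilibrium. The matrix $G$ is skew-symmetric, and $|y^\top Gx|\le2$ for $x,y\in X$.

A **traversal** computes $Gx$ for a given real vector $x$. This takes one pass over the tree and $O(n)$ further operations, as does an iteration of CFR or ICFR. A solver knows $X$, $L$ and $\rho$, and it accesses payoffs only through traversals.

## 3. Method and Theory

In this section, we define MIU, bound its regret and its number of traversals, and discuss its space.

The dyadic family of proximal centers and the reuse of low-rank models of a locally rescaled matrix come from Karmarkar et al. (2025; 2026). The use of small balls follows Carmon et al. (2020), and the counting of model corrections is the classical perceptron argument. Our additions are the weights of Lemma 1, which produce $W$, and a lifting in square-root coordinates. The lifting removes the need for coordinatewise multiplicative stability, which the earlier analysis derives for the simplex.

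### 3.1. Model-Based Instant Updates

For a final sequence $f$, let $\rho_f=\rho(I)$, where $I$ is the last unmarked information set along $f$. Let $\rho_f=1$ if there is none. Put $\omega_f=\rho_f^{2/3}$ and
$$D(x,y)=\sum_f\omega_f\Big(x_f\ln\frac{x_f}{y_f}-x_f+y_f\Big),\qquad H(x,y)^2=\sum_f\omega_f\big(\sqrt{x_f}-\sqrt{y_f}\big)^2 .$$
The divergence $D$ is jointly convex, and $H^2\le D$. We also define
$$\Lambda(x)=\operatorname{diag}\big(\sqrt{x_f/\omega_f}\big),\qquad B(x)=\Lambda(x)G\Lambda(x).$$

Given a budget $T\ge24$, let $R=2^\ell$ be the largest power of two with $R\le T/3$, so that $\ell\geq3$. Set
$$\Theta=W\ln(en),\quad \delta=\frac{4\ell\Theta}{R},\quad \mu=6\sqrt{\ell+1}\,\delta^{3/2},\quad \eta=\frac{\delta}{4\mu},\quad \gamma=\frac{\mu}{8(\ell+1)\delta^2}.$$

For $k=0,\dots,\ell$, split the rounds $1,\dots,R$ into consecutive **blocks** of length $2^k$. Each block $J$ holds a skew-symmetric matrix $M_J$, initially zero.

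Choose $x^0\in X$ with all coordinates at least $1/n$, by averaging over $f$ a pure profile that plays $f$. Round $t$ produces a point $x^t\in X$, and $m_J$ denotes the mean of $x^t$ over $t\in J$. Let $c^{t,k}$ be the mean for the block of length $2^k$ that precedes the one containing $t$, or $x^0$ if there is no such block. Round $t$ has four steps.

**Step 1 (ball).** Define
$$\Psi_t(x)=\sum_{k=0}^{\ell-1}2^{-k}D(x,c^{t,k}),\qquad b=\operatorname*{argmin}_{X}\Psi_t,\qquad X_t=\{x\in X:\Psi_t(x)\le\Psi_t(b)+\delta\}.$$
Compute $Gb$ by a traversal. The lifted ball is
$$Y_t=\Big\{(y,\xi):\ y\in X_t,\ \ \|\xi\|_2\le2\sqrt\delta,\ \ \sum_f\omega_f\big|(y-b-\Lambda(b)\xi)_f\big|\le\delta\Big\}.$$
For $y\in X_t$, write $\xi(y)_f=2\sqrt{\omega_f}(\sqrt{y_f}-\sqrt{b_f})$.

**Step 2 (instant update in the model).** With $M=\sum_{J\ni t}M_J$, find $(\hat x,\hat\xi)\in Y_t$ such that
$$(y-\hat x)^\top Gb+\xi^\top M\hat\xi\le0\qquad\text{for all }(y,\xi)\in Y_t.\tag{2}$$

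**Step 3 (test).** Compute $G\hat x$ by a traversal, and let $y$ maximize $y^\top G\hat x$ over $X_t$. If the maximum exceeds $2\mu$, make a **correction**: add $\gamma\Phi$ to every $M_J$ with $J\ni t$, where
$$\Phi=\tfrac12\big(\xi(y)\hat\xi^\top-\hat\xi\,\xi(y)^\top\big),$$
and return to Step 2.

**Step 4 (move).** Set $\hat x^t=\hat x$. Let $x^t$ maximize $\eta\,x^\top G\hat x^t-\Psi_t(x)$ over $X_t$. Let $\lambda_t\ge0$ be a Lagrange multiplier of the constraint defining $X_t$, and put $\eta_t=\eta/(1+\lambda_t)$.

The output is the average strategy $\bar x=\sum_t\eta_t\hat x^t/\sum_t\eta_t$.

These steps are well defined. The set $Y_t$ is convex and compact, and contains $(b,0)$. The left side of (2) is affine in each pair and vanishes when the pairs coincide, so the minimax theorem gives a solution. The multiplier exists because $b$ is strictly feasible. Hence $x^t$ maximizes $\eta_t x^\top G\hat x^t-\Psi_t(x)$ over all of $X$. Finally, $b$ and $x^t$ have positive coordinates, because $X$ contains a positive point and the entropy has infinite slope at zero.

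### 3.2. Theoretical Analysis of MIU

We need three lemmas before the convergence bound. The first contains everything that the analysis uses about the tree.

**Lemma 1** *(a) $\max_{x\in X}\sum_f\omega_fx_f=W\le2+\min\{|\mathcal I|,\log_2|V|\}$.*

*(b) For all $x\in X$ and all $f$, $\ \sum_gG_{fg}^2\,x_g/\omega_g\le\omega_f^2$.*

**Proof** (a) The final sequences whose last unmarked information set is $I$ form the set $\bigcup_aF(Ia)$, and their coordinates sum to $\pi_i^\sigma(I)$. The other final sequences of a player form $F(\emptyset)$, and their coordinates sum to $1$. This proves the equality, and $W\le2+|\mathcal I|$ follows from (1).

The maximum is attained at some $v\in V$. If $v$ plays $k$ nonempty final sequences, then $W\le2+k$. These sequences end at $k$ distinct information sets, and by finality none of them lies on its player's path to another. Changing the action at any subset of them gives $2^k$ distinct elements of $V$.

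(b) By symmetry, let $f$ belong to player 0. Suppose that player 0 uses a pure strategy that plays $f$, and player 1 uses her part of $x$. Then $\sum_gP_{fg}x_g$ is the probability of ending at a history $z$ with $f\in F(s_0(z))$. Every such history passes through the last unmarked information set of $f$, if there is one. Hence $\sum_gP_{fg}x_g\le\rho_f$.

Choosing $x$ with $x_g=1$ gives $P_{fg}\le\rho_f$, and symmetrically $P_{fg}\le\rho_g$. Thus $P_{fg}/\omega_g\le P_{fg}^{1/3}\le\rho_f^{1/3}$, and
$$\sum_gP_{fg}^2x_g/\omega_g\le\rho_f^{1/3}\sum_gP_{fg}x_g\le\rho_f^{4/3}=\omega_f^2.\qquad■$$

**Lemma 2** *(a) For $x,y\in X$, $\ \|B(x)\|_F^2\le W$ and $\|B(x)-B(y)\|_F\le2H(x,y)$.*

*(b) For $y\in X_t$, $\ H(y,b)^2\le\delta$ and $(y,\xi(y))\in Y_t$.*

*(c) For $(y,\xi),(\hat x,\hat\xi)\in Y_t$,*
$$\big|y^\top G\hat x-(y-\hat x)^\top Gb-\xi^\top B(b)\hat\xi\big|\le4\delta^{3/2}.$$

**Proof** (a) By Lemma 1, $\|B(x)\|_F^2\le\sum_f(x_f/\omega_f)\omega_f^2\le W$. Next,
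$$B(x)-B(y)=(\Lambda(x)-\Lambda(y))G\Lambda(x)+\Lambda(y)G(\Lambda(x)-\Lambda(y)).$$
By Lemma 1(b) and skew-symmetry, each term has squared Frobenius norm at most $H(x,y)^2$.

(b) The Bregman divergence of $\Psi_t$ is $(\sum_k2^{-k})D\ge D$. As $b$ minimizes $\Psi_t$ over $X$, we get
$$H(y,b)^2\le D(y,b)\le\Psi_t(y)-\Psi_t(b)\le\delta .$$
Moreover, $\|\xi(y)\|_2=2H(y,b)$ and $(y-b-\Lambda(b)\xi(y))_f=(\sqrt{y_f}-\sqrt{b_f})^2$.

(c) Write $y-b=\Lambda(b)\xi+e$ and $\hat x-b=\Lambda(b)\hat\xi+\hat e$. Skew-symmetry gives $y^\top G\hat x-(y-\hat x)^\top Gb=(y-b)^\top G(\hat x-b)$. The expression to be bounded is therefore
$$e^\top G(\hat x-b)-\hat e^\top G\Lambda(b)\xi .$$
Cauchy–Schwarz and Lemma 1(b) give $|(G\Lambda(x)a)_f|\le\omega_f\|a\|_2$ for all $x\in X$ and all vectors $a$. Also $\hat x-b=\frac12(\Lambda(\hat x)+\Lambda(b))\xi(\hat x)$. So the $f$-th coordinates of $G(\hat x-b)$ and $G\Lambda(b)\xi$ are at most $2\sqrt\delta\,\omega_f$ in absolute value. The claim follows because $\sum_f\omega_f|e_f|\le\delta$ and $\sum_f\omega_f|\hat e_f|\le\delta$. ■

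**Lemma 3** *Every correction in round $t$ satisfies $\|\Phi\|_F^2\le8\delta^2$, and $\langle B(x)-M,\Phi\rangle\ge\mu$ for all $x\in X_t$. Every round ends after finitely many corrections.*

**Proof** Let $\xi=\xi(y)$. Then $\|\Phi\|_F^2\le\frac12\|\xi\|_2^2\|\hat\xi\|_2^2\le8\delta^2$, and $\langle S,\Phi\rangle=\xi^\top S\hat\xi$ for every skew-symmetric $S$. The failed test, (2) and Lemma 2(c) give
$$\xi^\top(B(b)-M)\hat\xi>2\mu-4\delta^{3/2}.$$
By Lemma 2(a,b), replacing $b$ with $x\in X_t$ in $B(b)$ changes the left side by at most $8\delta^{3/2}$. The second inequality follows because $\mu\ge12\delta^{3/2}$.

A correction adds $(\ell+1)\gamma\Phi$ to $M$. Our parameters satisfy
$$2\gamma\mu-8(\ell+1)\gamma^2\delta^2=\tfrac92\delta,\tag{3}$$
so each correction decreases $\|B(b)-M\|_F^2$ by at least $\frac92(\ell+1)\delta$. Hence the round ends. ■

We can now bound the sum of the two players' weighted regrets.

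**Theorem 1** *MIU satisfies*
$$\max_{y\in X}\sum_{t=1}^R\eta_t\,y^\top G\hat x^t+\sum_{t=1}^R\Psi_t(x^t)\le\tfrac34R\delta,\qquad\sum_{t=1}^R\eta_t\ge\tfrac14\eta R .$$

**Proof** Fix $y\in X$. The optimality condition for $x^t$ and the three-point identity for $D$ give
$$\eta_t(y-x^t)^\top G\hat x^t\le\sum_{k=0}^{\ell-1}2^{-k}\big[D(y,c^{t,k})-D(y,x^t)\big]-\Psi_t(x^t).\tag{4}$$
For a block $J$ of length $2^k$, convexity gives $2^{-k}\sum_{t\in J}D(y,x^t)\ge D(y,m_J)$. The point $m_J$ is the center used in the next block. So for each $k$, the corresponding terms of (4) telescope to at most $D(y,x^0)\le W\ln n+W=\Theta$.

Since $\hat x^t$ passed the test and $x^t\in X_t$, we have $\eta_t(x^t)^\top G\hat x^t\le2\mu\eta=\delta/2$. Summing (4) gives the first claim, as $\ell\Theta+R\delta/2=\frac34R\delta$.

The maximum in the statement equals $2\epsilon(\bar x)\sum_t\eta_t\ge0$. Therefore
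$$\sum_t\Psi_t(x^t)\le\tfrac34R\delta.\tag{5}$$
If $\lambda_t>0$, the constraint is tight and $\Psi_t(x^t)\ge\delta$. So at least $R/4$ rounds have $\eta_t=\eta$. ■

**Theorem 2** *In a two-player zero-sum perfect-recall game, for every $T\ge24$, MIU makes at most $T$ traversals and returns a profile with*
$$\epsilon(\bar x)\le4300\,L\,(\log_2T)^2\left(\frac{W\ln(en)}{T}\right)^{3/2}.$$

**Proof** Theorem 1 gives
$$\epsilon(\bar x)\le\frac{3\delta}{2\eta}=6\mu=288\sqrt{\ell+1}\,(\ell\Theta/R)^{3/2}.$$
The stated bound follows from $R>T/6$ and $\ell+1\le\log_2T$.

The number of traversals is $2R$ plus the number of corrections. We show that there are at most $R$ corrections. The run is finite by Lemma 3, so we may define target matrices in hindsight. For the block of all rounds, let $S_J=B(m_J)$. For any other block, let $S_J=B(m_J)-B(m_{J^+})$, where $J^+$ is the block of twice the length that contains $J$. Then $\sum_{J\ni t}S_J=B(x^t)$ for every $t$.

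Let $J'$ and $J''$ be the first and second halves of a block $J$, each of length $2^k$. Every coordinate of $m_J$ lies between the corresponding coordinates of $m_{J'}$ and $m_{J''}$. Also $c^{t,k}=m_{J'}$ for $t\in J''$. Hence
$$H(m_{J'},m_J)^2+H(m_{J''},m_J)^2\le H(m_{J''},m_{J'})^2\le2^{-k}\sum_{t\in J''}D(x^t,c^{t,k}),$$
where the last step uses $H^2\le D$ and convexity. Summing over $J$ and applying Lemma 2(a) and (5), we obtain
$$\sum_J\|S_J\|_F^2\le W+4\sum_t\Psi_t(x^t)\le\tfrac{13}4R\delta .$$

The left side is the initial value of the potential $\sum_J\|S_J-M_J\|_F^2$. A correction in round $t$ decreases this potential by
$$2\gamma\langle B(x^t)-M,\Phi\rangle-(\ell+1)\gamma^2\|\Phi\|_F^2\ge\tfrac92\delta,$$
by Lemma 3 and (3). There are therefore at most $\frac{13}{18}R$ corrections. ■

### 3.3. Space Complexity

MIU stores $O(\ell)$ running means, together with two vectors and a round index for each correction. Its state consists of $O(nT)$ numbers. Between traversals, it solves convex and convex-concave programs in $O(n)$ variables that do not involve the histories.

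Theorem 2 counts traversals only and takes these programs to be solved exactly. It is informative for $T<n$, since $n$ traversals reveal all of $G$ to a solver with enough space. The next section accounts for all computation and uses $O(n)$ space, as ICFR does.

## 4. A Linear-Space Variant

### 4.1. Newton Instant Updates

NIU replaces the stored model by one Newton step, computed with conjugate gradients. It is an entropic method of the Newton proximal extragradient type (Monteiro & Svaiter, 2012). The balance between step size and movement that leads to the exponent $8/9$ is that of Karmarkar et al. (2025), whose inner solver stores a low-rank matrix.

Define
$$\phi(\theta)=\ln\sum_{v\in V}e^{\theta^\top v},\qquad p_\theta(v)=e^{\theta^\top v-\phi(\theta)},\qquad\Gamma=\phi(0)=\ln|V|\geq\ln 2.$$
As in Farina et al. (2022), $\phi$ is computed bottom-up. Put $N_s=e^{\theta_s}$ for final $s$. Otherwise put $N_s=\prod_I\sum_aN_{Ia}$, over the information sets $I$ that directly follow $s$. Then $\phi$ is the sum of $\ln N_s$ over the two empty sequences.

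By automatic differentiation of this program, the mean $\nabla\phi(\theta)$ of $p_\theta$ costs $O(n)$ time and space. So does a product with the covariance $\nabla^2\phi(\theta)$, and so does $\mathrm{KL}(p_{\theta'}\|p_\theta)$.

Let $c>0$ be a sufficiently small absolute constant. Start from $\theta^0=0$ and $\hat x^0=\nabla\phi(0)$, and write $p^t=p_{\theta^t}$. Round $t$ has three steps.

**Step 1 (step size).** Let $k(\eta)=\mathrm{KL}(p_{\theta^{t-1}+\eta G\hat x^{t-1}}\|p^{t-1})$. Take $\eta_1=\sqrt{c/2}$. For $t\ge2$, take $\eta_t=2\eta_{t-1}$ if this value satisfies $\eta_t^2k(\eta_t)\le c^2$. Otherwise, call the round **limited** and find by bisection $\eta_t<2\eta_{t-1}$ with $c^2/2\le\eta_t^2k(\eta_t)\le c^2$. Put $\tau_t=c/\eta_t$.

**Step 2 (Newton step).** Let $\theta'=\theta^{t-1}+\eta_tG\hat x^{t-1}$ and $p'=p_{\theta'}$, with mean $x'$ and covariance $\Sigma$. For a vector $a$, write $\tilde a(v)=a^\top(v-x')$. Find $\Delta$ whose residual
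$$r=\eta_tG(x'+\Sigma\Delta-\hat x^{t-1})-\Delta$$
satisfies $\|\tilde r\|_\infty:=\max_{v\in V}|\tilde r(v)|\le c\tau_t$.

**Step 3 (instant update).** Set $\hat x^t=x'+\Sigma\Delta$ and $\theta^t=\theta^{t-1}+\eta_tG\hat x^t$.

Given a target $\epsilon$, NIU stops once $\sum_t\eta_t\ge\Gamma/\epsilon$ and returns $\bar x=\sum_t\eta_t\hat x^t/\sum_t\eta_t$.

### 4.2. Theoretical Analysis of NIU

Below, $C$ denotes absolute constants that do not depend on $c$, while $O(\cdot)$ may depend on $c$. For distributions on $V$, we write $H(p,q)^2=\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2$. Recall that $H^2\le\mathrm{KL}$ and $\|p-q\|_1\le2H(p,q)$. Let $\|a\|_\Sigma^2=a^\top\Sigma a=\mathbb E_{p'}\tilde a^2$. For every signed measure $\nu$ on $V$ and every vector $a$, we have
$$d=\sum_v\nu(v)v\ \Longrightarrow\ \|\widetilde{Gd}\|_\infty\le4\|\nu\|_1,\qquad\text{and}\qquad\Sigma a=\sum_vp'(v)\tilde a(v)\,v.\tag{6}$$

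In Step 1, $k(\eta)=\int_0^\eta s\operatorname{Var}_s\,ds$, where $\operatorname{Var}_s\le4$ is the variance of $v^\top G\hat x^{t-1}$ at step size $s$. So $k$ is nondecreasing and $k(\eta)\le2\eta^2$. This uses $\hat x^{t-1}\in X$, which the induction in Lemma 4 supplies. It follows that
$$\eta_t\ge\sqrt{c/2},\qquad\tau_t\le\sqrt{2c},\qquad k(\eta_t)\le\tau_t^2,\qquad\tau_{t-1}\le2\tau_t\ \ (t\ge2).\tag{7}$$

**Lemma 4** *For $t\ge1$, the point $\hat x^t$ is the mean of a distribution $\hat p^t$ on $V$ with $|\ln(\hat p^t/p')|\le\frac12$ and $\mathrm{KL}(\hat p^t\|p^t)\le Cc^2\tau_t^2$. In particular, $\hat x^t\in X$.*

**Proof** We use induction, with $\hat p^0=p^0$. Write $\tau=\tau_t$ and $s=\|\Delta\|_\Sigma$. For small $c$, the induction hypothesis and (7) give $H(\hat p^{t-1},p^{t-1})\le\tau$. Hence $H(\hat p^{t-1},p')\le2\tau$.

Let $\nu=p'\tilde\Delta+p'-\hat p^{t-1}$ and $d=\sum_v\nu(v)v$. Then $\nu$ has total mass zero, $\|\nu\|_1\le s+4\tau$, and $\Delta+r=\eta_tGd$. By (6),
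$$\|\tilde\Delta\|_\infty\le c\tau+4\eta_t(s+4\tau).\tag{8}$$
Skew-symmetry gives $(\Delta+r)^\top d=0$, that is, $\sum_v\nu(\tilde\Delta+\tilde r)=0$. We combine this with the identity $q-p'=2\sqrt{p'}(\sqrt q-\sqrt{p'})+(\sqrt q-\sqrt{p'})^2$ for $q=\hat p^{t-1}$:
$$s^2=\sum_v(\hat p^{t-1}-p')\tilde\Delta-\sum_v\nu\tilde r\le4\tau s+4\tau^2\|\tilde\Delta\|_\infty+c\tau(s+4\tau).$$
Substituting (8) and $\eta_t\tau=c$ gives $s^2\le(4+17c)\tau s+72c\tau^2$. For small $c$ we conclude that $s\le5\tau$, and then $\|\tilde\Delta\|_\infty\le37c$.

So $\hat p^t=p'(1+\tilde\Delta)$ is a distribution with mean $\hat x^t$, and $|\ln(\hat p^t/p')|\le\frac12$. Since $\theta^t=\theta'+\Delta+r$, we have $p^t\propto\hat p^te^\zeta$, where
$$\zeta=\tilde\Delta-\ln(1+\tilde\Delta)+\tilde r,\qquad|\zeta|\le37c|\tilde\Delta|+c\tau\le1 .$$
Using $e^\zeta\le1+\zeta+\zeta^2$, we get
$$\mathrm{KL}(\hat p^t\|p^t)=\ln\mathbb E_{\hat p^t}e^\zeta-\mathbb E_{\hat p^t}\zeta\le\mathbb E_{\hat p^t}\zeta^2\le Cc^2\tau^2 .$$
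This constant does not depend on the one in the induction hypothesis. ■

Define the movement of round $t$ by $E_t=\mathrm{KL}(\hat p^t\|p^{t-1})$. The next lemma shows that a round is limited only if the strategies actually move.

**Lemma 5** *Every limited round satisfies $\tau_t^2\le C(E_t+E_{t-1})$.*

**Proof** Write $\tau=\tau_t$, $p=p^{t-1}$, $p^-=p^{t-2}$ and $H_-=H(p,p^-)$. The triangle inequality through $\hat p^{t-1}$, Lemma 4 and (7) give $H_-^2\le2E_{t-1}+Cc^2\tau^2$. For small $c$ it therefore suffices to prove $\tau^2\le C(E_t+H_-^2)$, and we may assume $H_-\le\tau$.

Let $g=\ln(p'/p)$, $g^+=\ln(\hat p^t/p)$ and $g^-=\ln(p/p^-)$. Up to additive constants, both $g$ and $g^-$ are multiples of $v^\top G\hat x^{t-1}$. So $g=\lambda g^--\kappa$, with $\lambda=\eta_t/\eta_{t-1}\le2$ and $\kappa$ constant. Taking expectations under $p$ gives
$$\kappa=\lambda\,\mathrm{KL}(p\|p^-)+\mathrm{KL}(p\|p').$$

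Let $\chi(u)=ue^u-e^u+1$, so that $\mathrm{KL}(q\|q')=\mathbb E_{q'}\chi(\ln(q/q'))$. The scalar inequality $\chi(u)\le C(1+|u|)(e^{u/2}-1)^2$ yields
$$\mathrm{KL}(q\|q')\le C\big(1+\|\ln(q/q')\|_\infty\big)H(q,q')^2 .$$
Since $|g|\le4\eta_t$ and $|g^-|\le4\eta_{t-1}$, we get $0\le\kappa\le C(1+\eta_t)\tau^2\le C\sqrt c\,\tau$.

We claim that, at every $v\in V$,
$$\chi(g)\le C\big(\chi(g^+)+(1-e^{-g^-/2})^2+\kappa^2\big).$$
If $|g|\ge1$, then $|g^+-g|\le\frac12$ gives $\chi(g)\le C\chi(g^+)$. If $|g|<1$, then $\chi(g)\le g^2\le8\min\{1,(g^-)^2\}+2\kappa^2$, and $\min\{1,u^2\}\le C(1-e^{-u/2})^2$ for all real $u$. This proves the claim.

Taking expectations under $p$ gives $\tau^2/2\le k(\eta_t)\le C(E_t+H_-^2+c\tau^2)$. For small $c$, the last term is absorbed on the left. ■

**Lemma 6** *Let $q(\eta)=(\eta\ln(e+\eta))^{2/3}$. The first $R$ rounds take $O(\sum_{t\le R}q(\eta_t))$ traversals, $O(n\sum_{t\le R}q(\eta_t))$ other operations, and $O(n)$ space.*

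**Proof** Consider Step 2 with $\eta=\eta_t$, and let $S=\eta\Sigma^{1/2}G\Sigma^{1/2}$. For independent $v,v'\sim p'$,
$$\|S\|_F^2=\eta^2\,\mathbb E\big[((v-x')^\top G(v'-x'))^2\big]\le\eta^2\,\mathbb E\big[(v^\top Gv')^2\big]\le4\eta^2,$$
because centering in each variable is an orthogonal projection in $L^2$.

Let $f=\eta G(x'-\hat x^{t-1})$, so that $\|f\|_\Sigma\le4\eta$. Run conjugate gradients from zero on $(I+S^\top S)w=\Sigma^{1/2}f$. Every vector that occurs has the form $\Sigma^{1/2}a$, and we store only $a$. Then $S$ acts as $a\mapsto\eta G\Sigma a$, and inner products are $a^\top\Sigma a'$. Each step costs two traversals and $O(n)$ other operations, and only a constant number of vectors is kept.

Given an iterate $w=\Sigma^{1/2}a$, let $\Delta_0=a+\eta G\Sigma a$, with residual $r_0$ in the sense of Step 2. Since $S^\top S=-S^2$, the conjugate gradient residual is $\Sigma^{1/2}r_0$. The vector $\Delta=\Delta_0+r_0$ has residual $r=\eta G\Sigma r_0$, and (6) gives $\|\tilde r\|_\infty\le4\eta\|r_0\|_\Sigma$. So we can stop when $\|r_0\|_\Sigma\le c^2/(4\eta^2)$.

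We count the steps by the usual argument for outlying eigenvalues (Axelsson & Lindskog, 1986). Conjugate gradients minimizes the energy-norm error over the Krylov space. So for any polynomial $\psi$ with $\psi(0)=1$, the relative residual after $\deg\psi$ steps is at most $\sqrt{1+4\eta^2}\max|\psi|$, with the maximum over the spectrum of $I+S^\top S$.

At most $j$ eigenvalues exceed $1+4\eta^2/j$. Let $\psi$ have one linear factor vanishing at each of them, times a normalized Chebyshev polynomial for $[1,1+4\eta^2/j]$. The linear factors lie in $[0,1]$ on this interval. Hence
$$j+O\big(\sqrt{1+\eta^2/j}\,\ln(e+\eta)\big)$$
steps suffice, which is $O(q(\eta))$ for $j=\lceil q(\eta)\rceil$.

In Step 1, $|\frac{d}{ds}\operatorname{Var}_s|\le4\operatorname{Var}_s$. So in a limited round, $\ln(\eta^2k(\eta))$ is $O(1)$-Lipschitz for $\eta\ge\sqrt{c/2}$. Bisection then needs $O(\ln(e+\eta_{t-1}))=O(q(\eta_{t-1}))$ evaluations of $k$, each of cost $O(n)$. ■

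**Theorem 3** *In a two-player zero-sum perfect-recall game, for $0<\epsilon\le L$, NIU returns a profile of exploitability at most $\epsilon$. It uses $O(n)$ space, at most*
$$T=O\Big(\ln|V|\cdot(L/\epsilon)^{8/9}\ln^{2/3}(eL/\epsilon)\Big)$$
*traversals, and $O(nT)$ other operations. The implied constants are absolute.*

**Proof** We have $(\theta^t-\theta^{t-1})^\top\hat x^t=0$ by skew-symmetry. Therefore
$$\phi(\theta^t)-\phi(\theta^{t-1})=\mathrm{KL}(\hat p^t\|p^t)-E_t .$$
By (7), NIU stops after some number $R$ of rounds. Summing and using Lemma 4,
$$\phi(\theta^R)+\sum_tE_t\le\Gamma+Cc^2\sum_t\tau_t^2 .$$
A round $t\ge2$ that is not limited has $\tau_t=\tau_{t-1}/2$. So Lemma 5 gives
$$\sum_t\tau_t^2\le\tfrac43\Big(2c+\sum_{t\text{ limited}}\tau_t^2\Big)\le C\Big(c+\sum_tE_t\Big).$$
For small $c$, the last two inequalities imply $\phi(\theta^R)+\frac12\sum_tE_t\le2\Gamma$. On the other hand,
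$$\phi(\theta^R)\ge\max_{v\in V}v^\top\theta^R=2\epsilon(\bar x)\sum_t\eta_t\ge0 .$$
It follows that $\epsilon(\bar x)\le\Gamma/\sum_t\eta_t\le\epsilon$, and also that $\sum_t\eta_t^{-2}=O(\Gamma)$.

Step sizes at most double, so $\sum_t\eta_t\le3\Gamma/\epsilon$. Let $\bar\eta=\epsilon^{-1/3}$. Since $q$ increases and $q(\eta)/\eta$ decreases, we have $q(\eta)\le q(\bar\eta)(\bar\eta^2/\eta^2+\eta/\bar\eta)$ for all $\eta>0$. Thus $\sum_tq(\eta_t)=O(q(\bar\eta)\,\Gamma\epsilon^{-2/3})$, and Lemma 6 completes the proof. ■

Theorem 3 counts operations on real numbers, including exponentials and logarithms. The conjugate gradient bound relies on exact arithmetic, and we make no claim about bit complexity.

## 5. Hard Game Instances

We now show that Theorem 2 cannot be improved in general. The construction uses a chain of vectors chosen against the solver's queries, in the tradition of Nemirovski (1992) and Kornowski & Shamir (2024). The new element is to run the chain through many private types.

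### 5.1. Game Rules

Chance draws a type for player 0 uniformly from $\{1,\dots,m\}$. Player 1 receives the same type or the next one modulo $m$, with equal probability. Each player sees only her own type and chooses one of $d$ actions, without seeing the other's choice. Payoffs lie in $[-L,L]$.

Here $|\mathcal I|=2m$, $\rho\equiv1/m$, and $2m^{1/3}\le W\le4m^{1/3}$. The entries of $Gx$ are exactly the counterfactual values of the actions.

### 5.2. Comparison Results

**Theorem 4** *Let $m\geq1$ and $T\ge2m$. For every deterministic solver that makes at most $T$ traversals, there is such a game with $d\le6T$ on which its output $x$ satisfies*
$$\epsilon(x)\ge\frac{L\sqrt m}{512\,(T\ln3T)^{3/2}}\ge\frac{L}{4096}\left(\frac{W}{T\ln3T}\right)^{3/2}.$$

**Proof** Let $k=\lceil(T+1)/(2m)\rceil\le T/m$, and set
$$N=2mk,\quad d=6mk,\quad\iota=2\ln(3md),\quad\alpha=\frac1{\sqrt{8k\iota}},\quad\beta=\frac1{4m\sqrt{k\iota}} .$$
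Let $w_0$ equal $\alpha$ on the actions of player 0's first type, and zero elsewhere. For $1\le j\le N$, the vector $w_j$ will be supported on the information set of player $j\bmod2$ with type $\lceil j/(2k)\rceil$. Each information set carries $k$ of these vectors. The game is
$$G=\beta\sum_{j=1}^N\big(w_jw_{j-1}^\top-w_{j-1}w_j^\top\big).\tag{9}$$

*Choice of the vectors.* Let $x^1,\dots,x^T$ be the queries, padded if necessary, and let $x^{T+1}=\dots=x^N=x$ be the output. After seeing $x^j$, consider the vectors with the prescribed support that are orthogonal to $x^1,\dots,x^j$, to $w_1,\dots,w_{j-1}$ and to the all-ones vector. These are at most $N+k\le d/2$ nontrivial constraints. So a vertex of the intersection of this subspace with $[-1,1]^d$ has at least $d/2$ coordinates equal to $\pm1$. Let $w_j$ be such a vertex, chosen by a fixed rule and multiplied by a fresh uniform random sign.

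The terms of (9) with index larger than $j$ annihilate $x^j$. Hence $Gx^j$ is determined by $w_0,\dots,w_j$, and the queries can be answered consistently with the final $G$. Define
$$y=\frac1d\mathbf 1+\alpha\sum_{j=1}^N\frac{w_j}{\|w_j\|_2^2}.$$

*Validity of the game and of $y$.* Each entry of $U$ is a martingale sum with at most $2k$ nonzero increments, at fixed indices, each bounded by $\beta$. Each coordinate of $y-\mathbf 1/d$ is a martingale sum with $k$ increments bounded by $2\alpha/d$. By Azuma's inequality, each of the events $|U_{fg}|>1/(2m)$ and $|y_f-1/d|>1/d$ has probability at most $2e^{-\iota}$. There are at most $2(md)^2$ such events, with total probability at most $4/9$. Fix signs for which none occurs.

Then $y\in X$. Consecutive vectors $w_{j-1},w_j$ belong to opposite players, and their types are dealt together with probability at least $1/(2m)$. Dividing the entries of $U$ by these probabilities gives payoffs in $[-1,1]$.

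*Exploitability.* We have $y^\top w_j=\alpha$ for $0\le j\le N$, while $w_0^\top x=\alpha$ and $w_N^\top x=0$. Hence
$$2\epsilon(x)\ge y^\top Gx=\alpha\beta\sum_{j=1}^N(w_{j-1}-w_j)^\top x=\alpha^2\beta=\frac1{32m(k\iota)^{3/2}} .$$
The theorem follows from $k\le T/m$, $\iota\le4\ln3T$ and $W^{3/2}\le8\sqrt m$. ■

On these games $n=O(T^2)$, so Theorems 2 and 4 differ by a factor $O(\log^5T)$. Table 1 compares the bounds.

Table 1: Exploitability after $T$ traversals for $L=1$, omitting constants and logarithms of $n$ and $T$.

| Method | All games | Games of Section 5.1 | Stored numbers |
|---|---|---|---|
| ICFR (Li et al., 2019) | $\lvert\mathcal I\rvert\sqrt{\lvert A\rvert/T}$ | $m\sqrt{d/T}$ | $n$ |
| Farina et al. (2022) | $\ln\lvert V\rvert/T$ | $m/T$ | $n$ |
| NIU (Theorem 3) | $(\ln\lvert V\rvert/T)^{9/8}$ | $(m/T)^{9/8}$ | $n$ |
| MIU (Theorem 2) | $(W/T)^{3/2}$ | $\sqrt m/T^{3/2}$ | $nT$ |
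| Lower bound, $T\ge2m$ (Theorem 4) | – | $\sqrt m/T^{3/2}$ | any |

## 6. Conclusion

We have shown that joint instant updates reach exploitability $\tilde O(L(W/T)^{3/2})$ in every two-player zero-sum game with perfect recall. As a worst-case bound in $W$ and $T$, this is optimal up to logarithms for deterministic solvers once $T$ is at least of order $W^3$. We have also shown that the rate $\tilde O(T^{-9/8})$ is possible with the space and arithmetic cost per traversal of ICFR. It remains open whether the exponent $3/2$ can be reached in linear space. We have not evaluated either method empirically.
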